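# Private Safety Constraints Limit the Speed-Up of Multi-Agent Learning: Nearly Tight First-Order Oracle Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast $n$ cooperating agents can learn when each has a safety constraint that only it can sample. We use the Lagrangian formulation and stationarity gap of Lu et al. (2021), whose *Safe Dec-PG* is stated to reach gap $\epsilon$ in $\tilde O(\epsilon^{-6})$ sampling rounds. In one round, every agent draws one sample.

We work in the stochastic first-order oracle model, with smooth functions, bounded multipliers, bounded-variance noise that is independent across agents, and free communication. Our main result is that every randomized algorithm needs $\Omega(\epsilon^{-3}/\log^{13/2}(n/\epsilon))$ rounds to reach expected gap $\epsilon$, for every $n$ up to $\exp(c\epsilon^{-2/5})$, where $c>0$ is an absolute constant.

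For $n$ at most polynomial in $1/\epsilon$, a matching algorithm shows that the optimal number of rounds is $\tilde\Theta(\epsilon^{-4}/n+\epsilon^{-3})$. Under mean-squared smoothness it is $\tilde\Theta(\epsilon^{-3})$, so additional agents then give at most a polylogarithmic speed-up. The hard instance is a chain of locks whose keys are secret-shared among the agents' constraints.

## Introduction

In safe multi-agent reinforcement learning (MARL), a team optimizes a joint policy while each member keeps a long-term cost within its budget. These costs are usually measured locally: a robot observes its own battery and its own collisions. Lu et al. (2021) modeled this situation as a decentralized nonconvex-concave min-max problem with a separate multiplier for each agent. They proposed *Safe Dec-PG* and remarked that its rate does not deteriorate as agents are added. We ask how far that rate can be improved, and in particular how much a larger team can help.

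### Background of Linear Speed-Up

Without constraints, averaging over $n$ agents divides the gradient variance by $n$ (Lian et al. 2017). An $\epsilon$-stationary point is then found in $O(\epsilon^{-4}/n+\epsilon^{-2})$ sampling rounds. If the samples are mean-squared smooth, variance reduction (Fang et al. 2018) gives $O(\epsilon^{-3}/n+\epsilon^{-2})$. In both cases, a team of polynomial size performs as if there were no noise. We show that this fails once each agent has its own constraint.

### Related Work

The guarantee of Lu et al. (2021, Corollary 1) uses $\tilde O(\epsilon^{-4})$ iterations with $\tilde O(\epsilon^{-2})$ trajectories each. Maximizing over the multipliers turns their problem into a nonsmooth finite-sum coupled compositional problem. For that class, Chen et al. (2025) obtain $\tilde O(\epsilon^{-5})$ iterations under a closely related stationarity notion, and Wang and Yang (2023) prove lower bounds in the convex case. Sharma et al. (2026) give decentralized prox-linear methods for common, noiseless, convex constraints.

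The closest lower bounds are those of Arjevani et al. (2023): $\Omega(\epsilon^{-4})$ samples under bounded variance, and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Paczolay et al. (2026) transfer them to black-box policy optimization. Wu, Gu, and Yang (2026) prove $\Omega(\epsilon^{-6})$ for zero-respecting methods on general nonconvex-concave problems, under the different criterion of Moreau-envelope stationarity.

These results count total samples, so the bounds they imply on rounds are divided by $n$. Parallel lower bounds (Nemirovski 1994; Diakonikolas and Guzmán 2019; Zhou et al. 2025) survive large $n$, but they concern exact oracles. With an exact oracle, $O(\epsilon^{-2})$ rounds suffice for our problem.

| Result | Bounded variance | Also mean-squared smooth |
|---|---|---|
| Safe Dec-PG (Lu et al. 2021) | $\tilde O(\epsilon^{-6})$ | – |
| ALEXR2 (Chen et al. 2025), related criterion | $\tilde O(\epsilon^{-5})$ | – |
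| Implied by Arjevani et al. (2023) | $\Omega(\epsilon^{-4}/n)$ | $\Omega(\epsilon^{-3}/n)$ |
| **This work** | $\tilde\Theta(\epsilon^{-4}/n+\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-3})$ |

Table 1: Sampling rounds for $n\le\mathrm{poly}(1/\epsilon)$ agents with private constraints.

Our lower bound draws on three known ideas:

- chain-like functions (Carmon et al. 2020), at the scale of the $\epsilon^{-3}$ bound of Arjevani et al. (2023);
- the phase-by-phase simulation used in parallel lower bounds;
- moment matching for the absolute-value functional (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011) and for populations of coins (Tian, Kong, and Valiant 2017).

Our algorithm combines prox-linear steps (Drusvyatskiy and Paquette 2019), linearized value tracking (Ruszczyński 2021), and quadratic smoothing of the multipliers, which Safe Dec-PG also uses.

### Main Contributions

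All results hold in the oracle model defined below.

- **(Lower Bound)** For $n$ up to $\exp(c\epsilon^{-2/5})$, every randomized algorithm needs $\epsilon^{-3}/\mathrm{polylog}(n/\epsilon)$ rounds, even if all observations are broadcast. Once $n$ exceeds a polylogarithmic threshold, the instance has dimension at most $1/\epsilon$, a common noiseless objective, and one scalar constraint per agent with bounded noise.
- **(Tightness)** For polynomially many agents, we determine the optimal number of rounds up to logarithms. Under bounded variance, linear speed-up ends near $n=1/\epsilon$. Under mean-squared smoothness there is no polynomial speed-up.
- **(Cause)** If each constraint is sampled by $q\le1/\epsilon$ agents, the term $\epsilon^{-3}$ becomes $\epsilon^{-3}/q$. This term therefore depends on the number of observers of each constraint, rather than on the size of the team.

Proofs are given in the supplemental materials at the end of the paper.

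## Safe MARL with Private Constraints

### Primal-Dual Formulation

Agent $i\in[n]$ has a loss $J_i:\mathbb R^d\to\mathbb R$ and a constraint $g_i(\theta)\le0$, where $g_i:\mathbb R^d\to\mathbb R^m$. In MARL, $\theta$ parametrizes the joint policy, $J_i$ is a negative return, and $g_i$ is a safety shortfall. Following Lu et al. (2021), we consider

$$\min_\theta\ \Phi(\theta)\triangleq\frac1n\sum_{i=1}^n\max_{\lambda_i\in\Lambda}f_i(\theta,\lambda_i),\qquad f_i(\theta,\lambda_i)\triangleq J_i(\theta)+\langle g_i(\theta),\lambda_i\rangle,\tag{1}$$

where $\Lambda=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \|\lambda\|\le1\}$. We write $\mathcal P_\Lambda$ for the projection onto $\Lambda$, and $z_+=\max\{z,0\}$.

### Sampling Model

In each *round*, every agent chooses two points and draws one fresh sample $\xi$. At both points it receives estimates $\nabla J_i(\theta;\xi)$, $g_i(\theta;\xi)$ and $\nabla g_i(\theta;\xi)$. For the lower bounds, it may also receive the exact value $J_i(\theta)$.

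The points may depend on a shared random seed and on everything that any agent saw in earlier rounds. After $N$ rounds, agent $i$ outputs $\theta_i\in\mathbb R^d$ and $\lambda_i\in\Lambda$. This model covers every communication graph. For Safe Dec-PG, the number of rounds corresponds to the number of trajectories.

### Main Challenges of Proving a Lower Bound

- A signal in the mean of the observations is found by averaging over agents. The same holds for any low-order moment, so the descent direction must be absent from all of them.
- The team can try $2n$ points in every round, so the direction must also be hard to guess.
- The algorithm chooses its own multipliers. Inexact multipliers must not create spurious stationary points.

## Hard Instance and Matching Algorithm

### A Chain of Secret-Shared Locks

Let $\ell=\log_2(n/\epsilon)$, and let $k$ be the least even integer with $k\ge3\ell$. The variable $x=(x_{t,j})\in\mathbb R^{T\times k}$ consists of $T$ blocks, or *locks*. Lock $t$ has an independent uniform key $s_t\in\{\pm1\}^k$. The mismatch in the first $t$ locks is

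$$\rho_t(x)=\sum_{\tau\le t}\sum_{j=1}^k(1-s_{\tau,j}x_{\tau,j})_+^2,\qquad\rho_0=0.\tag{2}$$

We use three scalar functions:

- a smooth cutoff $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$;
- the tilt $w(z)=2+\tanh(z/2)$, which satisfies $1<w<3$ and $w'>0$ everywhere, and $w'\ge1/5$ on $[-2,2]$;
- the even function $h$ with $h(0)=0$ and $h'(z)=\operatorname{sign}(z)\min\{(|z|-1)_+,1\}$.

For $t\in[T]$ and $j\in[k]$, define

$$\psi_t=\kappa(\rho_{t-1})\,\kappa(1-\rho_t),\qquad\phi_{t,j}(x)=\psi_t(x)\,w(x_{t,j}),\qquad\psi_{T+1}=\kappa(\rho_T).\tag{3}$$

Thus $\psi_t$ marks the first lock that is still closed. Let $\Gamma\ge3$ be an absolute constant bounding the value, the gradient norm, and the gradient's Lipschitz constant for each of $\phi_{t,j}$, $\psi_{T+1}$ and $(1-\rho_t)_+^2$. Lemma 2 shows that it exists. Set

$$c_0=\frac1{3\Gamma},\qquad M=\frac{2000\,k^{5/2}\epsilon}{c_0},\qquad T=\Big\lfloor\frac1{6\Gamma M}\Big\rfloor,\qquad B=\Big\lfloor\frac k{3M^2}\Big\rfloor.\tag{4}$$

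The construction is used when $6\Gamma M\le1$ and $n\ge256k^5$.

**Shares.** For $b\in\{\pm1\}$, let $\pi_b$ be the law of $a=\frac M{2k}\sum_{l=1}^{2k}\zeta_l$, where $\zeta$ is uniform on $\{\pm1\}^{2k}$ subject to $\prod_l\zeta_l=b$. Define $\mu$ and $\delta$ by
$$\mathbb E_{\pi_b}[a_+]=\mu-b\delta\qquad(b=\pm1).$$

Split the agents into groups $\mathcal I_1,\dots,\mathcal I_k$ of sizes $n_j\ge n/(2k)$. Given the keys, each agent $i\in\mathcal I_j$ is assigned hidden shares $a_{i,t}\sim\pi_{s_{t,j}}$, independently over $i$ and $t$.

**Constraints.** A sample of agent $i\in\mathcal I_j$ is a vector $Y\in\{\pm1\}^T$ of independent signs with means $a_{i,t}$. At its two query points, the agent sees only the value and gradient of

$$g_i(x;Y)=c_0\Big[\sum_{t=1}^TY_t\,\phi_{t,j}(x)-\psi_{T+1}(x)\Big].\tag{5}$$

The true constraint $g_i(x)$ is obtained by replacing $Y_t$ with $a_{i,t}$.

**Objective.** All agents have the same loss, evaluated without noise:

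$$J(x)=c_0\Big[V(x)+\frac\delta k\sum_{t,j}h(x_{t,j})-\mu\sum_{t,j}\frac{n_j}n\phi_{t,j}(x)\Big],\qquad V=-6\Gamma M\sum_{t=1}^T(1-\rho_t)_+^2.\tag{6}$$

At the first closed lock, the penalty $\frac1n\sum_i(g_i)_+$ tilts $\Phi$ toward the key, so there is no stationary point. However, the tilt depends on the *positive parts* of the shares, and $\pi_{+1}$ and $\pi_{-1}$ have the same first $2k-1$ moments. The whole team therefore learns almost nothing about the key in $B=\tilde\Theta(\epsilon^{-2})$ rounds. There are $T=\tilde\Theta(\epsilon^{-1})$ locks, and they must be opened in order.

### A Tracked Prox-Linear Method

Let $\alpha=\epsilon/30$ and define
$$H(u)=\max_{\lambda\in\Lambda}\Big\{\langle\lambda,u\rangle-\frac\alpha2\|\lambda\|^2\Big\}.$$
The function $H$ is convex and $(1/\alpha)$-smooth, with $\nabla H(u)=\mathcal P_\Lambda(u/\alpha)$.

The agents keep a common iterate $\theta$. Agent $i$ holds estimates $u_i$, $y_i$ and $A_i$ of $g_i(\theta)$, $\nabla J_i(\theta)$ and the Jacobian $\nabla g_i(\theta)$, respectively. The team approximately solves the convex problem

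$$\min_{\|\Delta\|\le\alpha}\ \frac1n\sum_i\big[\langle y_i,\Delta\rangle+H(u_i+A_i\Delta)\big].\tag{7}$$

Precisely, it finds $\Delta$ with $\|\Delta\|\le\alpha$ such that

$$\langle v,\Delta\rangle+\alpha\|v\|\le\alpha^2,\quad\text{where}\quad\lambda_i=\nabla H(u_i+A_i\Delta),\quad v=\frac1n\sum_i(y_i+A_i^\top\lambda_i).\tag{8}$$

The left side of the inequality vanishes at a minimizer of (7). This step uses no samples.

**Algorithm 1**

1. Set $\theta^0=0$ and $R=\lceil\alpha^{-2}\rceil$. Let $u_i^0$ be the average of $R$ samples of $g_i(0;\xi)$.
2. For $r=0,\dots,R-1$:
   - Form $y_i^r$ and $A_i^r$ at $\theta^r$, using Option I or Option II.
   - Find $\Delta^r$ and $\lambda_i^r$ satisfying (8), and set $\theta^{r+1}=\theta^r+\Delta^r$.
   - Average $\lceil1/\alpha\rceil$ fresh samples of $g_i(\theta^r;\xi)$ and $\nabla g_i(\theta^r;\xi)$ to obtain $\tilde g_i$ and $\tilde A_i$.
   - Set $u_i^{r+1}=(1-\alpha)u_i^r+\alpha\tilde g_i+\tilde A_i\Delta^r$.
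3. Output $\theta_i=\theta^r$ and $\lambda_i=\lambda_i^r$ for a common uniform $r\in\{0,\dots,R-1\}$.

*Option I* averages $K=\lceil\max\{1/\alpha,\,1/(n\alpha^2)\}\rceil$ fresh samples.

*Option II* is the estimator of Fang et al. (2018). When $r$ is a multiple of $\lceil1/\alpha\rceil$, it averages $\lceil2/\alpha^2\rceil$ fresh samples. Otherwise it adds to the previous estimate the average of $\lceil2/\alpha\rceil$ fresh same-sample differences between $\theta^r$ and $\theta^{r-1}$.

## Performance Analysis

### Assumptions

We normalize all problem constants to one.

**Assumption 1.** *The maps $\nabla J_i$ and $\nabla g_i$ are 1-Lipschitz, and $\|\nabla g_i\|\le1$. Here Jacobians carry the operator norm.*

**Assumption 2.** *We have $\Phi(0)-\inf\Phi\le1$, and some $\theta$ satisfies $g_i(\theta)<0$ for all $i$ (Slater's condition).*

**Assumption 3.** *Each of the three estimates is unbiased with variance at most one, in the Frobenius norm for Jacobians. Samples are independent across agents and rounds.*

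The last assumption is imposed only where stated.

**Assumption 4** (mean-squared smoothness). *For all $\theta,\theta'$, both $\mathbb E\|\nabla J_i(\theta;\xi)-\nabla J_i(\theta';\xi)\|^2$ and $\mathbb E\|\nabla g_i(\theta;\xi)-\nabla g_i(\theta';\xi)\|_F^2$ are at most $\|\theta-\theta'\|^2$.*

Smoothness, Slater's condition and the bounded set $\Lambda$ follow Lu et al. (2021). The bounds on the variance and the initial gap replace their bounded rewards and scores. We do not model the bias from truncating trajectories, which decays geometrically in the horizon.

### Optimal Convergence Rate

With $\bar\theta=\frac1n\sum_i\theta_i$, the optimality gap of Lu et al. (2021) is

$$\mathcal G=\Big\|\frac1n\sum_i\nabla_\theta f_i(\theta_i,\lambda_i)\Big\|+\frac1n\sum_i\big\|\lambda_i-\mathcal P_\Lambda[\lambda_i+g_i(\theta_i)]\big\|+\frac1n\sum_i\|\theta_i-\bar\theta\|.\tag{9}$$

**Definition 1.** *The round complexity of a class of instances is the least $N$ for which some $N$-round algorithm achieves $\mathbb E\mathcal G\le\epsilon$ on every instance of the class, in every dimension.*

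**Theorem 1** (lower bound). *There is an absolute constant $c>0$ such that the following holds. Let $n\ge1$, $\epsilon\in(0,1/2]$ and $\ell=\log_2(n/\epsilon)$ satisfy $\epsilon\ell^{5/2}\le c$. For every randomized algorithm that uses*
$$N\le\frac{c}{\epsilon^{3}\,\ell^{13/2}}$$
*rounds, there is an instance with $m=1$ that satisfies Assumptions 1–4 and on which $\mathbb E\mathcal G>\epsilon$.*

*If $n\ge\ell^5/c$, the instance can be taken to have $d\le1/\epsilon$, a common noiseless objective, and sampled constraint values and gradients bounded by one.*

**Theorem 2** (upper bound). *Let $\epsilon\in(0,1]$ and suppose that Assumptions 1–3 hold. For all $n,m,d$, Algorithm 1 with Option I achieves $\mathbb E\mathcal G\le\epsilon$ in $O(\epsilon^{-4}/n+\epsilon^{-3})$ rounds. If Assumption 4 also holds, Option II achieves this in $O(\epsilon^{-3})$ rounds.*

**Corollary 1.** *Fix $C>0$, let $\epsilon$ be small enough, and let $n\le\epsilon^{-C}$. The round complexity is*
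$$\tilde\Theta\Big(\frac1{n\epsilon^4}+\frac1{\epsilon^3}\Big)\ \text{ under Assumptions 1–3},\qquad\tilde\Theta\Big(\frac1{\epsilon^3}\Big)\ \text{ under Assumptions 1–4}.$$

**Corollary 2** (shared constraints). *In the regime of Corollary 1, suppose that the agents form known clusters of size $q$, and that $g_i$ is the same within each cluster. The round complexity is $O(\epsilon^{-4}/n+\epsilon^{-3}/q+\epsilon^{-2})$ under Assumptions 1–3, and $O(\epsilon^{-3}/q+\epsilon^{-2})$ under Assumptions 1–4. For $q\le1/\epsilon$, both bounds are optimal up to logarithms.*

*Remark 1.* Taking $q=n$ recovers the unconstrained rates, so a noisy constraint common to all agents does not obstruct the speed-up. With private constraints, Theorem 1 shows that beating $\epsilon^{-3}$ by a polynomial factor requires $\exp(\epsilon^{-\Omega(1)})$ agents.

*Remark 2.* Theorem 1 limits every guarantee that rests only on Assumptions 1–4. This covers the use of Safe Dec-PG as a general min-max solver (Lu et al. 2021, Remark 2). We do not claim that the instance is the return of an MDP with a known policy class.

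*Remark 3.* Lu et al. (2021) bound $\mathbb E\mathcal G^2$. Our lower bounds also apply to the target $\mathbb E\mathcal G^2\le\epsilon^2$, whereas our upper bounds are for $\mathbb E\mathcal G$. Theorem 2 uses independence across agents only to obtain the factor $1/n$.

*Remark 4.* Algorithm 1 needs no central controller. The gradient $v$ of (7) is a network average, computable along a spanning tree, and the quantity bounded in (8) is the Frank–Wolfe gap (Jaggi 2013). The Frank–Wolfe method therefore finds $\Delta$ while $u_i$, $A_i$ and $\lambda_i$ stay local.

## Concluding Remarks

For polynomially many agents, we have determined up to logarithms the number of sampling rounds needed for the decentralized safe learning problem in the oracle model. The $\tilde O(\epsilon^{-6})$ count of Safe Dec-PG can be reduced to $O(\epsilon^{-4}/n+\epsilon^{-3})$, and neither term can be improved by a polynomial factor. The exact power of the logarithm remains open, as do the rate for exponentially large teams and the least communication compatible with the optimal number of rounds.

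## References

Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199. arXiv:1912.02365.

Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2).

Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming* 184.

Chen, X.; Wang, B.; Yang, M.; Lin, Q.; and Yang, T. 2025. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. In *NeurIPS*. arXiv:2506.02504.

Diakonikolas, J.; and Guzmán, C. 2019. Lower bounds for parallel and randomized convex optimization. In *COLT*. arXiv:1811.01903.

Drusvyatskiy, D.; and Paquette, C. 2019. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming* 178.

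Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

Jaggi, M. 2013. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lian, X.; Zhang, C.; Zhang, H.; Hsieh, C.-J.; Zhang, W.; and Liu, J. 2017. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *NeurIPS*.

Lu, S.; Zhang, K.; Chen, T.; Başar, T.; and Horesh, L. 2021. Decentralized policy gradient descent ascent for safe multi-agent reinforcement learning. In *AAAI*.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10(4).

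Paczolay, G.; Papini, M.; Metelli, A. M.; Harmati, I.; and Restelli, M. 2026. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

Ruszczyński, A. 2021. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM Journal on Control and Optimization* 59(3).

Sharma, S. D.; Idrees, B. M.; Arora, L.; and Rajawat, K. 2026. Decentralized stochastic constrained optimization via prox-linearization. arXiv:2601.20345.

Tian, K.; Kong, W.; and Valiant, G. 2017. Learning populations of parameters. In *NeurIPS*.

Wang, B.; and Yang, T. 2023. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277.

Wu, Q.; Gu, Z.; and Yang, J. 2026. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

Zhou, H.; Han, A.; Takeda, A.; and Sugiyama, M. 2025. The adaptive complexity of finding a stationary point. arXiv:2505.09045.

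## Supplemental Materials

### Proof of Theorem 1

Throughout Lemmas 1–4, assume that $6\Gamma M\le1$ and $n\ge256k^5$. Then $M\le1/18$ and $T,B\ge1$. By (4) and the choice of $k$,

$$Tk\le\frac1{2000\,\epsilon},\qquad\frac k{72\,\Gamma M^3}\le TB\le\frac1{(2000\,\epsilon)^3},\qquad2^k\ge\frac n{\epsilon^3}.\tag{10}$$

**Lemma 1** (shares).

*(i) We have $0\le\mu\le M$ and $M/(8k^{3/2})\le\delta\le M$.*

*(ii) Let $P_b$ be the law of $B$ signs that are i.i.d. with mean $a$, given a single draw $a\sim\pi_b$. Then $\mathrm{TV}(P_{+1},P_{-1})\le2^{1-k}$.*

*Proof.* (i) The bounds on $\mu$ and the upper bound on $\delta$ follow from $0\le a_+\le M$.

If $\zeta$ has $l$ positive entries, then $a=M(l-k)/k$ and the product of the entries is $(-1)^l$. Hence
$$-2\delta=\frac Mk\,2^{1-2k}\sum_{l=0}^{2k}(-1)^l\binom{2k}l(l-k)_+.$$
The sum is the $2k$-th forward difference of $l\mapsto(l-k)_+$ at $0$. The second difference of this function is the indicator of $l=k-1$. The sum therefore equals $(-1)^{k-1}\binom{2k-2}{k-1}$.

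Since $k$ is even and $\binom{2p}p\ge4^p/(2\sqrt p)$ for $p\ge1$,
$$\delta=\frac Mk\,4^{-k}\binom{2k-2}{k-1}\ge\frac M{8k^{3/2}}.$$

(ii) The density of $\zeta$ with respect to the uniform law is $1+b\prod_l\zeta_l$. The full product is orthogonal to every polynomial of degree less than $2k$. Thus $d_p=\mathbb E_{\pi_{+1}}a^p-\mathbb E_{\pi_{-1}}a^p$ vanishes for $p<2k$. Also $|d_p|\le2M^p$ for all $p$.

The density of $P_b$ with respect to the uniform law on $y\in\{\pm1\}^B$ is
$$\mathbb E_{\pi_b}\prod_{r=1}^B(1+ay_r)=\sum_{S\subseteq[B]}\mathbb E_{\pi_b}[a^{|S|}]\prod_{r\in S}y_r.$$
By Cauchy–Schwarz, Parseval's identity, and $BM^2\le k/3$,
$$\mathrm{TV}^2\le\frac14\sum_p\binom Bpd_p^2\le\sum_{p\ge2k}\Big(\frac{eBM^2}p\Big)^p\le\sum_{p\ge2k}2^{-p}=2^{1-2k}.\qquad\square$$

**Lemma 2** (regularity). *The constant $\Gamma$ exists independently of $T$, $k$ and the keys. For all keys and shares, the instance (5)–(6) satisfies Assumptions 1–4. Moreover, $|g_i(x;Y)|\le1$ and $\|\nabla g_i(x;Y)\|\le1$.*

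*Proof.* Let $\chi$ be one of $\kappa$, $\kappa(1-\cdot)$ and $(1-\cdot)_+^2$. On $[0,\infty)$, the function $\chi$ is bounded, and $\chi'$ is Lipschitz and vanishes on $[1,\infty)$.

Let $U(x)$ have entries $s_{\tau,j}(1-s_{\tau,j}x_{\tau,j})_+$ for $\tau\le t$, and zeros elsewhere. Then $U$ is 1-Lipschitz, $\rho_t=\|U\|^2$, and
$$\nabla(\chi\circ\rho_t)=-2\chi'(\|U\|^2)\,U.$$
As a function of $U$, the right side vanishes outside the unit ball. It is therefore bounded and Lipschitz, with dimension-free constants. The functions $w,w',w''$ are also bounded, so the product rule gives $\Gamma$.

For $t\le T$, positivity of $\psi_t$ requires $\rho_{t-1}<1/2<\rho_t$. Positivity of $\psi_{T+1}$ requires $\rho_T<1/2$. Since $\rho_t$ is nondecreasing in $t$, at most one of $\psi_1,\dots,\psi_{T+1}$ is positive at any point. The others have zero gradient there, because they are nonnegative and equal to zero.

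Consequently, the bracket in (5) has value and gradient bounded by $\Gamma$. Its gradient is $2\Gamma$-Lipschitz, since at most two terms contribute at any pair of points. This proves the stated bounds, and Assumptions 1, 3 and 4 for $g_i$.

The same reasoning and $6\Gamma MT\le1$ show that $\nabla J$ has Lipschitz constant at most $c_0(\Gamma+1+2M\Gamma)\le1$.

For Assumption 2, note that $\Phi=J+\frac1n\sum_i(g_i)_+$. We have $\Phi(0)\le3c_0M$ and $\Phi\ge-c_0(1+3M)$, so $\Phi(0)-\inf\Phi\le1$. At $x=s$, all $\rho_t$ vanish and $g_i=-c_0<0$ for every $i$. $\square$

For $\lambda\in[0,1]^n$, define $\mathcal L(x,\lambda)=J(x)+\frac1n\sum_i\lambda_ig_i(x)$ and
$$D(x,\lambda)=\|\nabla_x\mathcal L(x,\lambda)\|+\frac1n\sum_i\big[(g_i(x))_+-\lambda_ig_i(x)\big].$$
Every summand is nonnegative. We claim that

$$D(\bar\theta,\lambda)\le3\,\mathcal G.\tag{11}$$

For a scalar $g\in[0,1]$, the residual $|\lambda_i-\mathcal P_\Lambda(\lambda_i+g)|$ equals $\min\{g,1-\lambda_i\}\ge g(1-\lambda_i)$. For $g\in[-1,0]$, it equals $\min\{|g|,\lambda_i\}\ge|g|\lambda_i$. In both cases it is at least $g_+-\lambda_ig$.

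Replacing $\theta_i$ by $\bar\theta$ changes $\nabla_\theta f_i$ by at most $2\|\theta_i-\bar\theta\|$, and changes the residual by at most $\|\theta_i-\bar\theta\|$. This proves (11).

Let $\mathcal E$ be the event that

$$\Big|\frac1{n_j}\sum_{i\in\mathcal I_j}(a_{i,t})_+-(\mu-s_{t,j}\delta)\Big|\le\frac\delta2\qquad\text{for all }t,j.\tag{12}$$

By Hoeffding's inequality and Lemma 1(i), each pair $(t,j)$ fails with probability at most
$$2e^{-n_j\delta^2/(2M^2)}\le2e^{-n/(256k^4)}\le2e^{-k}.$$
By (10), $\mathbb P(\mathcal E)\ge1-2Tke^{-k}\ge0.99$.

**Lemma 3** (no stationary point before the last lock). *On $\mathcal E$, we have $D(x,\lambda)>6\epsilon$ whenever $\rho_T(x)\ge1$ and $\lambda\in[0,1]^n$.*

*Proof.* Since $\psi_{T+1}$ vanishes near $x$,

$$\frac{\nabla_x\mathcal L}{c_0}=\nabla V+\frac\delta k\nabla\sum_{t,j}h(x_{t,j})+\sum_{t,j}b_{t,j}\nabla\phi_{t,j},\qquad b_{t,j}=\frac1n\sum_{i\in\mathcal I_j}(\lambda_ia_{i,t}-\mu).\tag{13}$$

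At most one $t$ contributes to the last sum, and $\sum_j|b_{t,j}|\le2M$. That sum therefore has norm at most $2\Gamma M$.

In the coordinates $z_{\tau,j}=s_{\tau,j}x_{\tau,j}$,

$$\frac{\partial V}{\partial z_{\tau,j}}=-24\,\Gamma M\,(1-z_{\tau,j})_+\sum_{t\ge\tau}(1-\rho_t)_+\le0.\tag{14}$$

*Case 1: some $\rho_t(x)$ lies in $[1/4,3/4]$.* Take the vector $U$ from the proof of Lemma 2 for this $t$, so that $\|U\|^2=\rho_t$. On the support of $U$ we have $0<z_{\tau,j}<1$, and hence $h'(x_{\tau,j})=0$. By (14),
$$\langle\nabla V,U\rangle\le-24\Gamma M(1-\rho_t)\|U\|^2\le-6\Gamma M\|U\|^2.$$
Since $\|U\|\ge1/2$, equation (13) gives
$$D\ge c_0(3\Gamma M-2\Gamma M)\ge c_0M>6\epsilon.$$

*Case 2: no $\rho_t(x)$ lies in $[1/4,3/4]$.* Since $\rho_0=0$ and $\rho_T\ge1$, some $t$ has $\rho_{t-1}<1/4$ and $\rho_t>3/4$. Near $x$, we then have $\psi_t\equiv1$, and all other $\psi_\tau$ vanish. Since $\rho_t>\rho_{t-1}$, we can choose $j$ with $z\triangleq z_{t,j}<1$.

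For $i\in\mathcal I_j$ we have $g_i(x)=c_0a_{i,t}w(x_{t,j})$. As $w\ge1$,
$$0\le\frac1n\sum_{i\in\mathcal I_j}\big[(a_{i,t})_+-\lambda_ia_{i,t}\big]\le\frac D{c_0}.$$
Together with (12) and $n_j\ge n/(2k)$, this yields
$$s_{t,j}b_{t,j}\le-\frac\delta{4k}+\frac D{c_0}.$$
So either $D\ge c_0\delta/(8k)$, or $s_{t,j}b_{t,j}\le-\delta/(8k)$. In the second case, (13) and (14) give
$$\frac1{c_0}\frac{\partial\mathcal L}{\partial z_{t,j}}\le\frac\delta kh'(z)-\frac\delta{8k}w'(x_{t,j}).$$
Both terms on the right are nonpositive. If $z<-2$, the first equals $-\delta/k$. If $-2\le z<1$, the second is at most $-\delta/(40k)$. In every case,
$$D\ge\frac{c_0\delta}{40k}\ge\frac{c_0M}{320\,k^{5/2}}>6\epsilon.\qquad\square$$

**Lemma 4** (one lock per $B$ rounds). *Let $\hat x$ be a point computed by any algorithm that uses at most $TB$ rounds. Then $\rho_T(\hat x)\ge1$ with probability at least $0.99$, over the keys, shares, samples and seed.*

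*Proof.* Pad the run to exactly $TB$ rounds, and divide it into $T$ phases of $B$ rounds each. Say that $x$ *hits* lock $t$ if $s_{t,j}x_{t,j}>0$ for all $j$. If $x$ does not hit lock $t$, then $\rho_\tau(x)\ge1$ for all $\tau\ge t$.

Let $\mathsf O_t$ be the oracle obtained from (3), (5) and (6) by replacing $\rho_\tau$ with the constant $1$ for every $\tau\ge t$. It has two properties.

- Its answers depend only on the keys $s_1,\dots,s_{t-1}$ and on the sample coordinates $Y_1,\dots,Y_t$. Indeed, $\psi_\tau$ becomes zero for all $\tau>t$.
- At a point that does not hit lock $t$, it returns the same values and gradients as the true oracle. Indeed, each function $\chi$ in the proof of Lemma 2 is constant, with zero derivative, on $[1,\infty)$.

Consider an auxiliary run with the same keys, shares, samples and seed, in which phase $t$ is answered by $\mathsf O_t$. Let $\mathcal H_t$ be the event that a query in phase $t$ of this run hits lock $t$. We count the output as one more query in phase $T$.

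If no $\mathcal H_t$ occurs, induction over the rounds shows that the auxiliary and true runs coincide. In that case $\rho_T(\hat x)\ge1$.

It remains to bound $\mathbb P(\mathcal H_t)$. Phase $t$ of the auxiliary run has at most $2nB+1$ queries. They are functions of two collections of variables:

1. the seed, and all keys, shares and sample coordinates with lock index below $t$;
2. for each agent, the $B$ signs $Y_t$ that it draws during phase $t$.

Earlier draws of $Y_t$ play no role, because $\mathsf O_1,\dots,\mathsf O_{t-1}$ ignore that coordinate. The first collection is independent of the pair formed by $s_t$ and the second collection.

Given $s_t$, the second collection has law $\bigotimes_j\bigotimes_{i\in\mathcal I_j}P_{s_{t,j}}$. By Lemma 1(ii), replacing this law with $P_{+1}^{\otimes n}$ changes any probability by at most $n2^{1-k}$. After the replacement, the queries are independent of $s_t$, so each hits lock $t$ with probability at most $2^{-k}$. Therefore, by (10),
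$$\sum_{t=1}^T\mathbb P(\mathcal H_t)\le T(2n+2nB+1)\,2^{-k}\le5nTB\,2^{-k}<0.01.\qquad\square$$

We also use the following published result.

**Fact** (Arjevani et al. 2023, Theorem 3). *Consider 1-smooth functions $F$ with $F(0)-\inf F\le1$, in arbitrary dimension. Suppose that each sample reveals, at two chosen points, the exact value of $F$ and an unbiased gradient estimate of variance at most one. For $\epsilon$ below an absolute constant, every randomized algorithm needs $\Omega(\epsilon^{-4})$ samples in the worst case to achieve $\mathbb E\|\nabla F\|\le\epsilon$. If the estimates are also mean-squared smooth with constant one, it needs $\Omega(\epsilon^{-3})$ samples.*

Take $J_i=F$ and $g_i\equiv-1$. Then $\mathcal G\ge\|\nabla F(\bar\theta)\|$, and $N$ rounds can be simulated with $nN$ samples. Hence achieving $\mathbb E\mathcal G\le\epsilon$ requires

$$N=\Omega(\epsilon^{-4}/n)\ \text{ under Assumptions 1–3},\qquad N=\Omega(\epsilon^{-3}/n)\ \text{ under Assumptions 1–4}.\tag{15}$$

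*Completion of the proof.* We have $3\ell\le k\le5\ell$. For small enough $c$, the hypothesis $\epsilon\ell^{5/2}\le c$ therefore implies $6\Gamma M\le1$.

If $n<256k^5$, the second bound in (15) proves the claim.

Otherwise, use the random instance (5)–(6), which is admissible by Lemma 2. By (4) and (10), $TB=\Omega(\epsilon^{-3}k^{-13/2})$, so $N\le TB$ for small enough $c$. Lemma 3, Lemma 4 with $\hat x=\bar\theta$, and (11) give $\mathcal G>2\epsilon$ with probability at least $0.98$.

Thus $\mathbb E\mathcal G>\epsilon$ on average over the keys and shares, and hence for some fixed choice of them. For small enough $c$, this second case includes every $n\ge\ell^5/c$. The dimension is $Tk\le1/\epsilon$ by (10). $\square$

### Proof of Theorem 2

Note that $\alpha\le1/30$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and omit the index $r$ where possible. Define
$$e_i=u_i-g_i(\theta),\qquad E_i=A_i-\nabla g_i(\theta),\qquad\lambda_i^\circ=\nabla H(u_i),$$
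$$Z=\frac1n\sum_i\big(y_i-\nabla J_i(\theta)+E_i^\top\lambda_i^\circ\big),\qquad\nu_i=\alpha\big(\tilde g_i-g_i(\theta)\big)+\big(\tilde A_i-\nabla g_i(\theta)\big)\Delta.$$

**Lemma 5** (estimation errors). *Under Option I, or under Option II with Assumption 4, every iteration satisfies*
$$\mathbb E\|E_i\|^2\le\alpha,\qquad\|Z\|_{L^2}\le2\alpha,\qquad\mathbb E\|\nu_i\|^2\le4\alpha^3,\qquad\|e_i\|_{L^2}\le4\alpha.$$

*Proof.* Under Option I, $\mathbb E\|E_i\|_F^2\le1/K\le\alpha$. The vector $\lambda_i^\circ$ is determined before the batch is drawn. The $n$ terms of $Z$ are therefore conditionally independent and centered, each with second moment at most $4/K$. Hence $\mathbb E\|Z\|^2\le4/(nK)\le4\alpha^2$.

Under Option II, the errors of $y_i$ and $A_i$ are martingales between restarts. The initial error has second moment at most $\alpha^2/2$. There are at most $1/\alpha$ increments. By Assumption 4 and $\|\Delta\|\le\alpha$, each has second moment at most $\alpha^3/2$. Both errors thus have $L^2$ norm at most $\alpha$, which gives the first two bounds.

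The batch defining $\nu_i$ is drawn after $\Delta$ is chosen. So $\nu_i$ is conditionally centered, and $\|\nu_i\|_{L^2}\le2\alpha^{3/2}$.

Finally,
$$e_i^{r+1}=(1-\alpha)e_i^r+\nu_i^r-\omega_i^r,$$
where the Taylor remainder $\omega_i^r=g_i(\theta^{r+1})-g_i(\theta^r)-\nabla g_i(\theta^r)\Delta^r$ has norm at most $\alpha^2/2$. Unrolling this recursion and using the orthogonality of martingale differences gives
$$\|e_i^r\|_{L^2}\le\alpha+\sqrt{4\alpha^3/\alpha}+\alpha/2\le4\alpha.\qquad\square$$

Define the potential and the true Lagrangian gradient by
$$\Psi^r=\frac1n\sum_i\big[J_i(\theta^r)+H(u_i^r)\big],\qquad\bar v^r=\frac1n\sum_i\nabla_\theta f_i(\theta^r,\lambda_i^r).$$

**Lemma 6** (descent). *We have $\mathbb E[\Psi^{r+1}-\Psi^r]\le-\alpha\,\mathbb E\|\bar v^r\|+21\alpha^2$.*

*Proof.* Let $\hat u_i=u_i+A_i\Delta$ and $u_i'=u_i^{r+1}$, so that $\lambda_i=\nabla H(\hat u_i)$. Since $H$ is convex and $(1/\alpha)$-smooth,
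$$H(u_i')\le H(\hat u_i)+\langle\lambda_i,u_i'-\hat u_i\rangle+\frac1{2\alpha}\|u_i'-\hat u_i\|^2,$$
$$H(u_i)\ge H(\hat u_i)+\langle\lambda_i,u_i-\hat u_i\rangle+\frac\alpha2\|\lambda_i-\lambda_i^\circ\|^2.$$
The update of $u_i$ gives
$$u_i'-u_i=\nabla g_i(\theta)\Delta+\nu_i-\alpha e_i,\qquad u_i'-\hat u_i=-E_i\Delta+\nu_i-\alpha e_i.$$

We have $\mathbb E\langle\lambda_i,\nu_i\rangle=0$, because $\lambda_i$ is chosen before the batch defining $\nu_i$. Lemma 5 gives $\mathbb E|\langle\lambda_i,\alpha e_i\rangle|\le4\alpha^2$ and
$$\mathbb E\|u_i'-\hat u_i\|^2\le3(\alpha^3+4\alpha^3+16\alpha^4)\le18\alpha^3.$$
Subtract the second inequality for $H$ from the first, add $J_i(\theta+\Delta)-J_i(\theta)\le\langle\nabla J_i(\theta),\Delta\rangle+\alpha^2/2$, and average over $i$. This yields

$$\mathbb E[\Psi^{r+1}-\Psi^r]\le\mathbb E\langle\bar v,\Delta\rangle+13.5\,\alpha^2-\frac\alpha{2n}\sum_i\mathbb E\|\lambda_i-\lambda_i^\circ\|^2.\tag{16}$$

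By (8) and $\|\Delta\|\le\alpha$,
$$\langle\bar v,\Delta\rangle\le\alpha^2-\alpha\|\bar v\|+2\alpha\|v-\bar v\|.$$
Moreover, $v-\bar v=Z+\frac1n\sum_iE_i^\top(\lambda_i-\lambda_i^\circ)$. Young's inequality therefore gives
$$2\alpha\|v-\bar v\|\le2\alpha\|Z\|+\frac1n\sum_i\Big[\frac\alpha2\|\lambda_i-\lambda_i^\circ\|^2+2\alpha\|E_i\|^2\Big].$$
Substitute these two bounds into (16). The multiplier terms cancel. By Lemma 5, the remaining error is at most $(13.5+1+4+2)\alpha^2\le21\alpha^2$. $\square$

*Completion of the proof.* The function $H_0(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$ is 1-Lipschitz, and $H_0-\alpha/2\le H\le H_0$. Assumption 2 and Lemma 5 then give
$$\mathbb E[\Psi^0-\Psi^R]\le1+8\alpha+\alpha/2\le2.$$
Summing Lemma 6 over $r$,
$$\frac1R\sum_{r<R}\mathbb E\|\bar v^r\|\le\frac2{\alpha R}+21\alpha\le23\alpha.$$

Next, $\lambda_i=\mathcal P_\Lambda(\hat u_i/\alpha)$ means that $\hat u_i-\alpha\lambda_i$ lies in the normal cone of $\Lambda$ at $\lambda_i$. Hence $\lambda_i=\mathcal P_\Lambda(\lambda_i+\hat u_i-\alpha\lambda_i)$. Since projections are nonexpansive,
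$$\mathbb E\big\|\lambda_i-\mathcal P_\Lambda[\lambda_i+g_i(\theta)]\big\|\le\mathbb E\big[\|e_i\|+\alpha(1+\|E_i\|)+\alpha\big]\le7\alpha.$$
The consensus term in (9) is zero, so $\mathbb E\mathcal G\le30\alpha=\epsilon$.

Option I uses $R(1+K+\lceil1/\alpha\rceil)=O(\alpha^{-4}/n+\alpha^{-3})$ rounds. Option II uses $O(R/\alpha)$ rounds outside restarts. It has $O(1/\alpha)$ restarts of $O(\alpha^{-2})$ rounds each, for a total of $O(\alpha^{-3})$. $\square$

### Proofs of the Corollaries

Corollary 1 follows from Theorem 1, Theorem 2 and (15).

For the upper bounds in Corollary 2, treat each cluster as a single agent whose loss is the average of its members' losses. There are $n'=n/q$ such agents. Averaging within a cluster divides the variance bound of every estimate, and of every same-sample difference, by $q$.

Lemma 5 uses the batch sizes only through these variance bounds. Each batch size $K'$ in Algorithm 1 for $n'$ agents may therefore be replaced by $\lceil K'/q\rceil$, which gives the stated counts. Assigning each member its cluster's multiplier leaves $\mathcal G$ unchanged.

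For the lower bounds, note that $\epsilon^{-2}\le\epsilon^{-3}/q$ when $q\le1/\epsilon$. The instances in (15) have identical constraints, so (15) still applies. It remains to prove a lower bound of $\tilde\Omega(\epsilon^{-3}/q)$. Define $k$, $T$ and $B$ with $n'$ in place of $n$.

If $n'<256k^5$, the second bound in (15) suffices.

Otherwise, take the instance (5)–(6) for $n'$ agents and replicate each agent $q$ times. A run of $N$ rounds by the $n$ agents can be simulated in $qN$ rounds by the $n'$ agents. The quantity $D$ is unchanged when the multipliers are averaged within clusters, and (11) holds for the replicated instance. Lemmas 3 and 4 therefore give $\mathbb E\mathcal G>\epsilon$ on some instance whenever $qN\le TB$. Since $TB=\tilde\Omega(\epsilon^{-3})$, the claim follows. $\square$
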